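# Transferring Causal Effects under Weak Shifts and Weak Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounded causal effect can be transferred to a domain in which only a proxy of the confounder is recorded, by inverting a matrix of conditional probabilities. If the shifts between source domains have strength $s$ and the proxy has strength $t$, the inversion amplifies sampling error by up to $1/(st)$. We ask whether the two weaknesses have to multiply. For discrete variables, we prove that the local minimax amplification is generically either $1/(st)$ or $1/s+1/t$. The number of treatment levels decides between the two, and we determine the critical number to within one level. A binary treatment never suffices, whereas three levels suffice for a non-binary confounder when at most half of its directions are weak. Maximum likelihood attains the additive rate and yields finite-sample confidence intervals of matching length. The gain is unavailable to plug-in estimators of the identification formula, and it disappears if the domain may affect the treatment directly.

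## 1 Introduction

Decisions often depend on a causal effect in a population for which neither treatment nor outcome has been recorded. A clinic may wish to know the effect of a dose $X$ on recovery $Y$ while holding only a laboratory marker $W$ for its own patients, together with records from other clinics $E$. If an unmeasured severity $U$ drives both dose and recovery, these records are confounded. They also describe a different mix of patients.

Iglesias-Alonso et al. [1] remove both obstacles at once. For discrete variables following the graph

$$E\to U,\qquad U\to W,\qquad U\to X,\qquad (U,W,X)\to Y,$$

they show that, under a rank condition, the effect in the target domain is

$$q(y\mid \mathrm{do}(x))=P(y\mid E,x)\,P(W\mid E,x)^{\dagger}\,Q(W). \tag{1}$$

Their *reduced estimator* inserts frequencies into (1), and their *causal estimator* fits the whole model by maximum likelihood. In their simulations, the two behave alike, and both deteriorate with the condition number $\kappa$ of $P(W\mid E,x)$. They also observe that (1) remains valid with an additional edge $E\to X$.

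The matrix in (1) can be ill-conditioned for two unrelated reasons. The source domains may barely differ in some aspect of $U$, or the proxy may barely respond to some aspect of $U$. In $\kappa$, these weaknesses typically multiply. We ask whether they must also multiply in the estimation error, and find that they often only add. When the two are comparable, the required sample size then falls from order $\kappa^2$ to order $\kappa$.

### 1.1 Related work

**Weak proxies.** Formula (1) adapts the proximal formula of Miao et al. [2] to the latent shift setting [3, 4]. Efficiency theory for proximal inference [5] allows the variable playing the role of $E$ to affect the treatment. In that model, Wang et al. [6] bound errors in terms of the smallest singular value of a cross-moment matrix of the two proxies within one treatment arm. Graham and Rotnitzky [7] discuss the failure of Wald intervals under weak proxies. We separate the two sources of weakness and show when the dependence on this singular value can be avoided.

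**Latent class methods.** Three conditionally independent views can identify a latent variable [8], and this has been used to identify causal effects [9, 10]. Saha et al. [11] give finite-sample guarantees for an estimator that starts by whitening a two-view moment matrix, the analogue of the matrix in (1). The robust Kruskal theorem [12] gives errors polynomial in the conditioning of the factors. Neither gives the sharp dependence on two degenerating views. Beltrán et al. [13] found a related numerical phenomenon: reducing a tensor to two slices can greatly worsen its conditioning.

**Tensor completion.** Our problem contains a noisy version of completing a tensor from two sets of slabs. Kanatsoulis et al. [14] give sufficient conditions for the noiseless problem, requiring one subtensor to have a unique decomposition. We do not require this, and we also give necessary conditions.

We borrow three ideas from this literature. Searching a subspace for rank-one matrices is standard [15], including for coupled decompositions [16]. Our dimension counts are in the style of [18], and the count for $r_E\neq r_W$ in Lemma 10 recovers the known bound for unbalanced tensors [17]. Generic Jacobian ranks are used to study local completability in [19].

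### 1.2 Overview and main contributions

After describing the setting (§2), we analyse the causal estimator (§3) and determine the minimax rates (§4). All proofs are in Appendix A.

- We prove a finite-sample additive error bound for the causal estimator (Thm. 1), for which [1] established consistency. We also construct confidence intervals of matching length (Prop. 4).
- We show that the minimax rate is generically additive or multiplicative, and we locate the transition to within one treatment level (Thm. 5).
- We show that the reduced estimator cannot improve on the multiplicative rate, and that no estimator can once a small edge $E\to X$ is allowed (Thm. 6).

## 2 Weak shifts and weak proxies

**Data generating process.** All variables have finite support. We write $k=k_U$ and $m=k_X$ for the numbers of confounder and treatment levels. We assume that $k$ is known, that $k,m,k_Y\ge2$, and that $k_E,k_W\ge k$. The source distribution is Markov with respect to the graph in §1. The target domain has the same mechanisms for $W$, $X$ and $Y$, but its own confounder distribution $q=Q(U)$.

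**Data and estimand.** We observe $n_{\rm src}$ i.i.d. source realisations of $(E,W,X,Y)$ and, independently, $n_{\rm tgt}$ i.i.d. target realisations of $W$. Their laws are $P$ and $Q$. We fix $x$ and $y$, and use $\xi$ for an arbitrary treatment level. The estimand is

$$\psi=q(y\mid\mathrm{do}(x))=q^\top\mu,\qquad \mu_u=\sum_w p(y\mid u,w,x)\,p(w\mid u).$$

**Matrix notation.** Let $A=P(E\mid U)$, $B=P(W\mid U)$ and $C=P(X\mid U)$, with columns $a_u,b_u,c_u$. Let $\pi=P(U)$ and $\Pi=\mathrm{diag}(\pi)$, and let $D_\xi$ be the diagonal matrix with entries $p(u,\xi)$. Then

$$P(E,W,\xi)=AD_\xi B^\top,\qquad P(E,x,y)=AD_x\mu,\qquad Q=Bq. \tag{2}$$

The parameter $\theta=(\pi,A,B,C,P(Y\mid U,W,X),q)$ ranges over a product $\Theta$ of closed simplices. The true parameter has positive entries.

**Causal estimator.** With empirical laws $\widehat P$ and $\widehat Q$, define

$$\Lambda(\theta')=n_{\rm src}\,\mathrm{KL}(\widehat P\,\|\,P_{\theta'})+n_{\rm tgt}\,\mathrm{KL}(\widehat Q\,\|\,Q_{\theta'}).$$

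The causal estimator is $\widehat q_C=\psi(\widehat\theta)$, where $\widehat\theta$ minimises $\Lambda$ over $\Theta$. This is the estimator of [1], except that we allow zero entries so that a minimiser exists. Conditioning the likelihood on $E$, as they do, gives the same estimate.

**Strengths.** We say that $\theta$ has strengths $(s,t)$ if $\sigma_k(A)\ge s>0$ and $\sigma_k(B)\ge t>0$, where $\sigma_k$ is the $k$th largest singular value. The rank condition of [1] holds exactly when such $s,t$ exist. We compare the rates

$$R_{\rm mult}=\min\Big\{1,\ \frac{1}{st\sqrt{n_{\rm src}}}+\frac1{t\sqrt{n_{\rm tgt}}}\Big\},\qquad R_{\rm add}=\min\Big\{1,\ \Big(\frac1s+\frac1t\Big)\frac1{\sqrt{n_{\rm src}}}+\frac1{t\sqrt{n_{\rm tgt}}}\Big\}.$$

**Base points.** Models with weak shifts and a weak proxy lie near parameters at which both $A$ and $B$ lose rank. A *base point of type* $(r_E,r_W)$ is a positive parameter $\theta_0$ with

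$$\operatorname{rank}A_0=r_E<k,\qquad \operatorname{rank}B_0=r_W<k.$$

Near it, the domains resolve $r_E$ directions of the confounder well, and the proxy resolves $r_W$.

We can write $A_0=L_E\bar A$ and $B_0=L_W\bar B$, where $\bar A$ has $r_E$ rows, $\bar B$ has $r_W$ rows, and all four real factors have full rank and unit column sums. "Almost every base point" refers to Lebesgue measure on these factors and the remaining components of $\theta_0$. We set

$$r=\min\{r_E,r_W\},\qquad \bar r=\begin{cases}\max\{r_E,r_W\}-1,& r_E\ne r_W,\\ r-\tfrac12,& r_E=r_W.\end{cases}$$

## 3 Estimation and inference

### 3.1 An additive error bound

Suppose for a moment that $C$ were known and injective. We could then obtain $A$ from $P(E,X)$ and $B$ from $P(W,X)$. Solving the last two equations of (2) for $\mu$ and $q$ would cost factors $1/s$ and $1/t$ separately. The next assumption lets us learn enough about the treatment mechanism to imitate this argument, even if $m<k$.

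Let $G=P(E,X\mid U)$ and $H=P(W,X\mid U)$, with columns $a_u\otimes c_u$ and $b_u\otimes c_u$. Let $N_G,N_H$ be the orthogonal projections onto the orthogonal complements of their column spaces. For a triple $v=(a,b,c)$ of probability vectors on the supports of $E,W,X$, put

$$F(v)=\big(N_G(a\otimes c),\,N_H(b\otimes c)\big).$$

This map vanishes at each $v_u=(a_u,b_u,c_u)$.

**Assumption 1.** *We have $\sigma_k(G),\sigma_k(H)\ge\gamma$ and*

$$\|F(v)\|\ge\gamma\min_u\|v-v_u\|\quad\text{for all }v. \tag{3}$$

*It also suffices that (3) holds after deleting $b$, or deleting $a$, from $v$ and $v_u$, together with the corresponding component of $F$.*

Within a confounder level, the treatment is independent of the domain and of the proxy. Asm. 1 says that this independence singles out the true levels among linear combinations of them. It does not involve $s$ or $t$.

**Theorem 1.** *Let $\theta$ have strengths $(s,t)$ and satisfy $p(u,\xi)\ge\gamma>0$ for all $u,\xi$. There is a constant $K$, depending only on $\gamma$ and the support sizes, such that:*

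1. *$\mathbb E|\widehat q_C-\psi|\le KR_{\rm mult}$;*
2. *under Asm. 1, $\mathbb E|\widehat q_C-\psi|\le KR_{\rm add}$.*

The estimator uses none of $s,t,\gamma$. The second bound is useful because Asm. 1 can hold with fixed $\gamma$ while $s,t\to0$.

**Proposition 2.** *Asm. 1 holds with a single $\gamma>0$ throughout a neighbourhood of:*

1. *every base point at which $C$ has rank $k$ and the pairs $(a_u,b_u)$ are distinct;*
2. *almost every base point of type other than $(1,1)$, if $mr\ge k$ and $(m-1)\bar r>k-1$.*

**Example 3.** Let $E,U,W,X$ have three levels each, and let $C=(c_1,c_2,c_3)$ be positive and invertible. Keeping the other components fixed, take

$$A=\big(c_1,\ (1-\tau)c_1+\tau c_2,\ c_3\big),\qquad B=\big(c_1,\ (1-\tau)c_3+\tau c_2,\ c_3\big).$$

For small $\tau$, the domains barely separate the first two confounder levels, and the proxy barely separates the last two. Both strengths are of order $\tau$.

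For $z=(1,-1,0)^\top$ and $z'=(0,-1,1)^\top$, the vectors $Az$ and $Bz'$ are $O(\tau)$, while

$$(Bz')^\top(AD_\xi B^\top)^{-1}Az=1/p(u_2,\xi).$$

Together with $\sigma_3(AD_\xi B^\top)\gtrsim\tau^2$, this shows that every $P(W\mid E,\xi)$ has condition number $\kappa\asymp\tau^{-2}$. Prop. 2 applies at $\tau=0$. With both sample sizes equal to $n$, the causal estimator therefore has error $O(\sqrt{\kappa/n})$.

At $\tau=n^{-1/3}$, each matrix $P(W\mid E,\xi)$ is within $O(n^{-2/3})$ of a singular matrix, which is far below its sampling error. The causal estimator nevertheless has error $O(n^{-1/6})$.

### 3.2 Confidence intervals

Put $d=k_Ek_Wmk_Y+k_W$. For $\delta\in(0,1)$, let $\mathcal I$ be the convex hull of $\{\psi(\theta'):\Lambda(\theta')\le d/\delta\}$.

**Proposition 4.** *For every $\theta$ and all sample sizes, $\mathcal I$ covers $\psi$ with probability at least $1-\delta$. In the two cases of Thm. 1, its expected length is at most $K\delta^{-1/2}R_{\rm mult}$ and $K\delta^{-1/2}R_{\rm add}$, respectively.*

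The proof also shows that point estimation does not require a global optimum. Any fit with $\Lambda(\theta')\le d/\delta$ obeys the same bounds on its expected error, and this inequality can be checked from the data.

## 4 Minimax rates

### 4.1 The critical number of treatment levels

Let $\mathcal N$ be a closed ball of positive parameters around a base point. Let $\mathcal N(s,t)$ consist of its members with strengths $(s,t)$, and define

$$\mathcal R=\inf_{\widehat\psi}\ \sup_{\theta\in\mathcal N(s,t)}\mathbb E_\theta|\widehat\psi-\psi(\theta)|.$$

We call the rate at the base point *additive* if $\mathcal R\asymp R_{\rm add}$ for every sufficiently small ball. The constants may depend on the ball, but must be uniform over all sufficiently small $s,t$ and all sample sizes. *Multiplicative* is defined in the same way with $R_{\rm mult}$.

To see what decides between the two, split the table $P(E,W,X)$ into four blocks according to the strong and weak directions of $E$ and $W$. The signals in these blocks have sizes $1$, $s$, $t$ and $st$. The additive rate is possible when the last block can be deduced from the other three. Additional treatment levels supply the necessary constraints. Define

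$$m_-=\left\lceil\max\Big\{\frac kr,\ \frac{2k(k-1)}{k(k-1)-(k-r_E)(k-r_W)}\Big\}\right\rceil,\qquad m_+=\left\lceil\max\Big\{\frac kr,\ 1+\frac{k-1}{\bar r}\Big\}\right\rceil.$$

**Theorem 5.** *At every base point of type $(1,1)$, the rate is multiplicative. For every other type, there is an integer $m^*=m^*(k,r_E,r_W)$ with*

$$3\le m_-\le m^*\le m_+\le\min\{k,\ m_-+1\}$$

*such that:*

1. *if $m<m^*$, the rate is multiplicative at every base point;*
2. *if $m\ge m^*$, the rate is additive at almost every base point.*

*Maximum likelihood over $\mathcal N$ attains these rates. So does the unrestricted causal estimator, except possibly when $m=m_-$.*

The bounds coincide in the following cases, among others.

| Type ($k\ge3$) | $m^*$ |
|---|---|
| $r_E,r_W\ge k/2$ | $3$ |
| $r_E=r_W=2$ | $\lfloor 2k/3\rfloor+1$ |
| exactly one of $r_E,r_W$ equals $1$ | $k$ |

The first row includes the simplest degeneracy, with one weak direction on each side. For a binary confounder, only type $(1,1)$ occurs. The experiment on condition numbers in [1] uses two source domains, so its confounder is at most binary, and Thm. 5 predicts no gain in rate there.

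### 4.2 What the additive rate requires

The reduced estimator uses the treatment only through $\mathbf 1\{X=x\}$. It also remains valid with an edge $E\to X$. Both features are costly.

**Theorem 6.** *Fix any base point, any ball $\mathcal N$ and any $m$. In each of the following situations, the minimax risk is at least a positive constant times $R_{\rm mult}$, for all sufficiently small $s,t$ and all sample sizes.*

1. *Estimators may use $X$ only through $\mathbf 1\{X=x\}$.*
2. *The class $\mathcal N(s,t)$ is enlarged by allowing treatment mechanisms with $|p(\xi\mid u,e)-p(\xi\mid u)|\le s$ that preserve the rank condition.*

Thus the absence of $E\to X$, which is unnecessary for identification, can reduce the estimation error by an arbitrarily large factor. The second part also limits the practical use of this gain: a direct effect of the domain on the treatment, no larger than the weak shifts, is enough to remove it.

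## 5 Summary and future work

The condition number of $P(W\mid E,x)$ does not by itself determine how hard it is to transfer a causal effect. Under latent shift, and with enough treatment levels, the costs of weak shifts and weak proxies add. The causal estimator exploits this, and the reduced estimator cannot.

Our results concern rates, and we have not optimised the constants or studied them empirically. Two questions remain at the single value $m=m_-$. When $m_-<m_+$, we have no closed form for $m^*$, although it is decided by the generic rank of the linear system (9). We also do not know whether unrestricted maximum likelihood is always optimal at that value.

## References

[1] M. Iglesias-Alonso, F. Schur, J. von Kügelgen, J. Peters. Transferring causal effects using proxies. *NeurIPS*, 2025. arXiv:2510.25924.

[2] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

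[3] I. Alabdulmohsin et al. Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*, 2023.

[4] K. Tsai et al. Proxy methods for domain adaptation. *AISTATS*, 2024.

[5] Y. Cui, H. Pu, X. Shi, W. Miao, E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

[6] P. Wang, Q. Huang, J. Huang, Y. Zhou. Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257, 2026.

[7] E. Graham, A. Rotnitzky. On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350, 2026.

[8] J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, 1977.

[9] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

[10] H. Guo, E. L. Ogburn, I. Shpitser. Comparing two proxy methods for causal identification. arXiv:2512.00175, 2025.

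[11] A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.

[12] A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.

[13] C. Beltrán, P. Breiding, N. Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM J. Matrix Anal. Appl.*, 2019.

[14] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, M. Akçakaya. Tensor completion from regular sub-Nyquist samples. arXiv:1903.00435, 2019.

[15] L. De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.*, 2006.

[16] M. Sørensen, L. De Lathauwer. Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part I: Uniqueness. *SIAM J. Matrix Anal. Appl.*, 2015.

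[17] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.

[18] I. Domanov, L. De Lathauwer. Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL. *SIAM J. Matrix Anal. Appl.*, 2015.

[19] A. Shapiro, Y. Xie, R. Zhang. On characteristic rank for matrix and tensor completion. arXiv:2009.01893, 2020.

## Appendix A: Proofs

Norms are Euclidean or spectral unless indicated otherwise, and $A^+$ denotes the Moore–Penrose inverse. We write $\partial F$ for the derivative of $F$, acting on tuples of vectors that each sum to zero. Since $F$ is quadratic,

$$F(v)-F(\tilde v)=\partial F\big(\tfrac{v+\tilde v}2\big)(v-\tilde v). \tag{4}$$

If a variable has been deleted as permitted in Asm. 1, it is omitted from $v$ and $F$ throughout.

### A.1 Proof of Thm. 1 and Prop. 4

Let $\theta$ be as in Thm. 1. Let $\theta'\in\Theta$ be arbitrary, with its associated objects marked by primes. In this subsection, implied constants depend only on $\gamma$ and the support sizes, and "small" means below such a constant. Note that $s,t\le1$. Put

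$$\varepsilon=\|P'-P\|_1,\qquad \varepsilon_Q=\|Q'-Q\|_1,\qquad \eta=\varepsilon(1/s+1/t),$$

$$\alpha=A^+A',\qquad \beta=B^+B',\qquad \Delta_\xi=\alpha D'_\xi\beta^\top-D_\xi.$$

By (2), $\Delta_\xi=A^+\big(P'(E,W,\xi)-P(E,W,\xi)\big)(B^+)^\top$. Hence

$$\|\Delta_\xi\|\le\frac{\varepsilon}{st},\qquad \|A\Delta_\xi\|\le\frac\varepsilon t,\qquad \|\Delta_\xi B^\top\|\le\frac\varepsilon s. \tag{5}$$

The table of $(E,X)$ against $W$ is $G\Pi B^\top$, so

$$G'\Pi'B'^\top=G\Pi B^\top+O(\varepsilon),\qquad G'\Pi'\beta^\top=G\Pi+O(\varepsilon/t). \tag{6}$$

The same holds with $(H,A,\alpha,s)$ in place of $(G,B,\beta,t)$.

**Lemma 7.** *We have $|\psi'-\psi|=O(\|\Delta_x\|+\varepsilon/s+\varepsilon_Q/t)$.*

*Proof.* Since $\psi,\psi'\in[0,1]$, we may assume that the expression inside $O(\cdot)$ is small. Then $\alpha D'_x\beta^\top=D_x+\Delta_x$ is invertible, and so are its three square factors. Therefore

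$$\psi'=(\beta q')^\top(D_x+\Delta_x)^{-1}(\alpha D'_x\mu').$$

By (2), $\beta q'=B^+Q'=q+O(\varepsilon_Q/t)$ and $\alpha D_x'\mu'=A^+P'(E,x,y)=D_x\mu+O(\varepsilon/s)$. The middle factor is $D_x^{-1}+O(\|\Delta_x\|)$. Multiplying these expansions proves the claim. ∎

The next lemma turns absolute accuracy of $G'$ or $H'$ into accuracy of $\alpha$ and $\beta$, without losing another factor $1/s$ or $1/t$.

**Lemma 8.** *Suppose that $\sigma_k(G),\sigma_k(H)\ge\gamma$ and that $\zeta=\eta+\min\{\|G'-G\|,\|H'-H\|\}$ is small. Then $\alpha-I$, $\beta-I$ and all $D'_\xi-D_\xi$ are $O(\zeta)$.*

*Proof.* By symmetry, assume $\|G'-G\|\le\zeta$. Then $G'$ has a left inverse of norm at most $2/\gamma$. From $P(E,X)=G\pi$ we get $G'(\pi'-\pi)=O(\zeta)$, and hence $\pi'-\pi=O(\zeta)$. Summing out $E$ in $G'-G$ gives $C'-C=O(\zeta)$. Thus $D'_\xi-D_\xi=O(\zeta)$.

On the right-hand sides of (6), replace $G\Pi$ by $G'\Pi'$ at a cost of $O(\zeta)$. Applying a bounded left inverse of $G'\Pi'$ gives $B'-B=O(\zeta)$ and $\beta-I=O(\zeta)$. In particular, $H'-H=O(\zeta)$. Exchanging $E$ and $W$ now gives $\alpha-I=O(\zeta)$. ∎

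**Lemma 9.** *Under Asm. 1, if $\eta$ is small, then $\Delta_x=O(\eta)$.*

*Proof.* We have $\sigma_k(G\Pi)\ge\gamma^2$. By (6), $G'$ therefore has rank $k$, and its column space is that of a matrix $G\Pi+O(\eta)$. Hence $N_{G'}-N_G=O(\eta)$. The same holds for $H'$. The map $F'$ associated with $\theta'$ thus satisfies $F'-F=O(\eta)$ and $\partial F'-\partial F=O(\eta)$, uniformly.

Since $F'(v'_j)=0$, inequality (3) places each $v'_j$ within $O(\eta)$ of some $v_u$. We claim that different indices $j,l$ cannot share the same $u$.

Applying (3) near the interior point $v_u$ gives $\|\partial F(v_u)h\|\ge\gamma\|h\|$ for all admissible $h$. If $j$ and $l$ shared $u$, then (4) would give

$$0=\|F'(v'_j)-F'(v'_l)\|\ge(\gamma-O(\eta))\,\|v'_j-v'_l\|.$$

Thus $v'_j=v'_l$, contradicting that $G'$ and $H'$ have rank $k$.

Relabelling the confounder in $\theta'$ leaves $\Delta_x$ unchanged, so we may assume $v'_u-v_u=O(\eta)$ for all $u$. Lemma 8 then applies with $\zeta=O(\eta)$. ∎

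*Proof of Thm. 1 and Prop. 4.* Lemma 7 and (5) give $|\psi'-\psi|=O(\varepsilon/(st)+\varepsilon_Q/t)$. Under Asm. 1, Lemmas 7 and 9 give

$$|\psi'-\psi|=O(\eta+\varepsilon_Q/t). \tag{7}$$

If $\eta$ is not small, (7) is trivial.

Pinsker's inequality bounds both $\sqrt{n_{\rm src}}\,\varepsilon$ and $\sqrt{n_{\rm tgt}}\,\varepsilon_Q$ by $\sqrt{2\Lambda(\theta)}+\sqrt{2\Lambda(\theta')}$. With $R=R_{\rm mult}$ or $R_{\rm add}$, respectively, we obtain, simultaneously for all $\theta'$,

$$|\psi'-\psi|=O\Big(\big(1+\sqrt{\Lambda(\theta)}+\sqrt{\Lambda(\theta')}\big)R\Big). \tag{8}$$

The KL divergence is at most the $\chi^2$ divergence, and Pearson's statistic has expectation less than the number of cells. Hence $\mathbb E\Lambda(\theta)\le d$. Thm. 1 follows from (8) and $\Lambda(\widehat\theta)\le\Lambda(\theta)$. In Prop. 4, coverage follows from Markov's inequality, and the length bound follows from (8). ∎

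### A.2 Proof of Prop. 2

Consider the following conditions at a base point, with the same version of $F$ in the last two.

- **(C1)** $G$ and $H$ have rank $k$.
- **(C2)** $\partial F(v_u)$ is injective for every $u$.
- **(C3)** The only zeros of $F$ are the $v_u$.

Together, they imply Asm. 1 uniformly on a neighbourhood. Indeed, by (C1), $F$ and $\partial F$ depend continuously on $\theta$. On small fixed balls around the $v_u$, inequality (3) follows from (C2) and (4). Outside these balls, $\|F\|$ is bounded below by (C3) and compactness. Both bounds persist under small changes of $\theta$. Prop. 2 is therefore a consequence of the next lemma.

**Lemma 10.**

1. *If $C$ has rank $k$ and the pairs $(a_u,b_u)$ are distinct, then (C1)–(C3) hold.*
2. *Suppose that the type is not $(1,1)$, that $mr\ge k$, and that $g:=(m-1)\bar r-(k-1)\ge0$. Then (C1) and (C2) hold almost everywhere. If $g>0$, so does (C3).*

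*Proof of part 1.* Summing out $E$ in $G$, or $W$ in $H$, gives $C$. This proves (C1).

For (C3), suppose that $F(a,b,c)=0$, and write $a\otimes c=\sum_i\lambda_i\,a_i\otimes c_i$. Summing out $E$ gives $c=C\lambda$, so $\sum_i\lambda_i=1$. Independence of the $c_i$ gives $\lambda_i(a-a_i)=0$ for all $i$. Since $c$ determines $\lambda$, we also have $\lambda_i(b-b_i)=0$. The pairs are distinct, so exactly one $\lambda_i$ is non-zero and $v=v_i$.

For (C2), suppose that $\partial F(v_u)(\dot a,\dot b,\dot c)=0$, and write $\dot a\otimes c_u+a_u\otimes\dot c=\sum_i\lambda_i\,a_i\otimes c_i$. As before, $\dot c=C\lambda$, which gives $\dot a=0$ and $\lambda_i(a_i-a_u)=0$ for all $i$. Likewise, $\dot b=0$ and $\lambda_i(b_i-b_u)=0$. Hence $\lambda_i=0$ for $i\ne u$. Since $\sum_i\lambda_i=0$, we get $\dot c=0$.

*Proof of part 2.* If $m\ge k$, part 1 applies almost everywhere. Let $m<k$, so that $r\ge2$, and assume by symmetry that $r_E\ge r_W$. If $r_E>r_W$, we delete $b$ from $F$. If $r_E=r_W$, we keep it.

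Fix $C$ such that any $m$ columns are independent. We let $\bar A$ and $\bar B$ range over all real matrices of their sizes. Every exceptional set below is semialgebraic and invariant under rescaling columns. By Fubini's theorem, it therefore remains null after we impose unit column sums.

Outside a null set, the following hold.

- The columns of $\bar A$ are pairwise independent, as are those of $\bar B$.
- (C1) holds.
- For every $u$, the tensors $\bar a_i\otimes[c_i]$ with $i\ne u$ are independent, where brackets denote classes modulo $c_u$. If $r_E=r_W$, the same holds for $\bar B$.

The last two statements are polynomial rank conditions, so one example of each suffices. Take the columns to be coordinate vectors, each used at most $m$ times for (C1), and at most $m-1$ times for the last statement. This is possible because $mr\ge k$ and $(m-1)r_E\ge k-1$.

*Condition (C3).* Suppose that $F(v)=0$, and write $a\otimes c=\sum_i\lambda_i\,a_i\otimes c_i$. If $c=c_u$, reducing modulo $c_u$ shows that $\lambda_i=0$ for $i\ne u$. Hence $a=a_u$, and likewise $b=b_u$ if $b$ is present.

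If $c$ is none of the $c_u$, then $\lambda$ has at least two non-zero entries. It must have more than $m$, since otherwise the sum would have matrix rank at least two. Modulo $c$, we obtain

$$\sum_i\lambda_i\,\bar a_i\otimes[c_i]=0.$$

For fixed $(c,\lambda)$, these are $r_E(m-1)$ independent linear conditions on $\bar A$, because the classes involved span the quotient. The vectors $c$ and $\lambda$, each up to scale, have $(m-1)+(k-1)$ degrees of freedom.

If $r_E>r_W$, the exceptional matrices thus have codimension at least

$$r_E(m-1)-(m-1)-(k-1)=g.$$

If $r_E=r_W$, there is a second such equation for $\bar B$, with its own coefficients but the same $c$. The codimension is then at least

$$2r(m-1)-(m-1)-2(k-1)=2g.$$

Both are positive when $g>0$.

*Condition (C2).* An element of the kernel of $\partial F(v_u)$ satisfies $\dot a\otimes c_u+a_u\otimes\dot c=\sum_i\lambda_i\,a_i\otimes c_i$. Modulo $c_u$, this becomes

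$$\bar a_u\otimes[\dot c]=\sum_{i\ne u}\lambda_i\,\bar a_i\otimes[c_i].$$

If $\dot c=0$, all these coefficients vanish. Then $\dot a=\lambda_ua_u$, which forces $\dot a=0$ because $\dot a$ sums to zero. The same applies to $\dot b$ if present.

If $\dot c\neq0$, then $[\dot c]\ne0$. At least $m$ coefficients on the right are non-zero, since otherwise the classes involved would be independent and some $\bar a_i$ with $i\neq u$ would be parallel to $\bar a_u$. We again obtain $r_E(m-1)$ independent conditions on $\bar A$, and as many on $\bar B$ if $b$ is present.

The free parameters are $[\dot c]$ and one or two vectors of $k-1$ coefficients, up to a common scale. This is one parameter fewer than above. The codimension is therefore at least $g+1$ or $2g+1$, which is positive. ∎

### A.3 The linearised completion problem

Consider triples $(\alpha,\beta,D')$ in which $\alpha,\beta$ are real $k\times k$ matrices with unit column sums and $D'=(D'_\xi)_\xi$ is a family of real diagonal matrices. On this affine space, define

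$$\Phi_{A,B}(\alpha,\beta,D')=\big(A\alpha D'_\xi\beta^\top,\ \alpha D'_\xi\beta^\top B^\top\big)_\xi.$$

At a base point, let $\mathcal K$ be the kernel of the derivative of $\Phi_{A_0,B_0}$ at $(I,I,D)$. It consists of the triples $(\dot\alpha,\dot\beta,\dot D)$, with $\mathbf 1^\top\dot\alpha=\mathbf 1^\top\dot\beta=0$ and each $\dot D_\xi$ diagonal, such that for all $\xi$

$$A_0\dot\Delta_\xi=0,\qquad \dot\Delta_\xi B_0^\top=0,\qquad\text{where }\ \dot\Delta_\xi=\dot\alpha D_\xi+\dot D_\xi+D_\xi\dot\beta^\top. \tag{9}$$

We may replace $A_0,B_0$ by $\bar A,\bar B$ here. The coefficients are then polynomial in $(\bar A,\bar B,D)$. For given $(k,m,r_E,r_W)$, it follows that $\mathcal K=\{0\}$ either almost everywhere or nowhere. Note also that all vectors in $\ker A_0$ and $\ker B_0$ sum to zero.

**Lemma 11.**

1. *If $\mathcal K=\{0\}$, then (C1) holds, $m\ge m_-$, and the type is not $(1,1)$.*
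2. *If (C1) and (C2) hold, then $\mathcal K=\{0\}$.*
3. *If $\mathcal K=\{0\}$ and $\mathcal N$ is sufficiently small, then (7) holds uniformly over $\theta\in\mathcal N(s,t)$ and $\theta'\in\mathcal N$.*

*Proof of part 1.* If $H$ has rank less than $k$, there is $h\ne0$ with $B_0D_\xi h=0$ for all $\xi$. For $0\neq z\in\ker A_0$, the triple $(zh^\top,0,0)$ then lies in $\mathcal K$. The argument for $G$ is symmetric. Thus (C1) holds. Since $G$ and $H$ have ranks at most $mr_E$ and $mr_W$, we get $mr\ge k$.

System (9) has $2k(k-1)+km$ unknowns. It requires each $\dot\Delta_\xi$ to lie in $\ker A_0\otimes\ker B_0$, so it has at most $m\big(k^2-(k-r_E)(k-r_W)\big)$ independent equations. Comparing these numbers gives the other inequality needed for $m\ge m_-$.

For type $(1,1)$, let $f_1,f_2$ be the first two coordinate vectors and $z=f_1-f_2$. Take

$$\dot\alpha=\dot\beta=zf_1^\top,\qquad \dot D_\xi=p(u_1,\xi)(f_2f_2^\top-f_1f_1^\top).$$

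Then $\dot\Delta_\xi=p(u_1,\xi)zz^\top$, which satisfies (9).

*Proof of part 2.* Take an element of $\mathcal K$. Let $\dot a_u,\dot b_u$ be the columns of $A_0\dot\alpha$ and $B_0\dot\beta$. Write the vector $((\dot D_\xi)_{uu})_\xi$ as $\dot\pi_uc_u+\pi_u\dot c_u$, where $\dot c_u$ sums to zero. Stacking the $u$th columns of the equations $A_0\dot\Delta_\xi=0$ gives

$$\pi_u(\dot a_u\otimes c_u+a_u\otimes\dot c_u)+\dot\pi_u\,a_u\otimes c_u+\sum_i\dot\beta_{ui}\,\pi_i\,a_i\otimes c_i=0.$$

This and its counterpart for $W$ show that $(\dot a_u,\dot b_u,\dot c_u)$ lies in the kernel of $\partial F(v_u)$.

By symmetry, assume that $a$ has not been deleted. Then (C2) gives $\dot a_u=0$ and $\dot c_u=0$. By (C1), the displayed equation forces $\dot\beta$ to be diagonal. Its columns sum to zero, so $\dot\beta=0$, and then $\dot\pi=0$ and $\dot D=0$. Finally, $\dot\alpha D_\xi B_0^\top=0$ for all $\xi$. Since $H$ has rank $k$, this gives $\dot\alpha=0$.

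*Proof of part 3.* Let $\mathcal N$ have small radius $\rho$. We may assume $\eta\le\rho$, since (7) is otherwise trivial. By part 1, Lemma 8 applies with $\zeta=O(\rho)$. The triple $(\alpha,\beta,D')$ of §A.1 is therefore within $O(\rho)$ of $(I,I,D)$, where $D$ now belongs to $\theta$.

Rescale the columns of $\alpha,\beta$ to sum to one and absorb the factors into $D'$. This preserves both the $O(\rho)$ bound and each $\Delta_\xi$. On the segment between the two triples, the derivative of $\Phi_{A,B}$ is within $O(\rho)$ of the injective derivative at the base point. For small $\rho$, (5) therefore gives

$$\|(\alpha,\beta,D')-(I,I,D)\|=O\big(\|(A\Delta_\xi,\Delta_\xi B^\top)_\xi\|\big)=O(\eta).$$

Hence $\Delta_x=O(\eta)$, and Lemma 7 gives (7). ∎

For the lower bound, we need to turn an element of $\mathcal K$ into an exact curve that changes the effect. Put $\omega=D_x^{-1}q$.

**Lemma 12.** *Suppose that $\mathcal K\ne\{0\}$ at all base points with given $(k,m,r_E,r_W)$. At almost every such point, there is a smooth curve $\tau\mapsto(\alpha,\beta,D')$ through $(I,I,D)$ at $\tau=0$ for which $\Delta_\xi=\alpha D'_\xi\beta^\top-D_\xi$ satisfies*

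$$A_0\Delta_\xi=0,\qquad \Delta_\xi B_0^\top=0\qquad\text{for all }\xi,\tau,$$

*and whose derivative at zero satisfies $\omega^\top\dot\Delta_x\mu\ne0$.*

*Proof.* Let $\mathcal L$ be the derivative of $\Phi_{\bar A,\bar B}$ at $(I,I,D)$. Let $\mathcal L_\xi$ be the linear map that additionally outputs $\dot\Delta_\xi$. Denote their maximal ranks over $(\bar A,\bar B,D)$ by $\ell$ and $\ell_\xi$. Rescaling $D$ does not affect these ranks. By symmetry, $\ell_\xi$ does not depend on $\xi$. At almost every base point, all these ranks are attained and the $c_u$ are distinct. Fix such a point.

A non-zero element of $\mathcal K$ has $\dot\Delta_\xi\ne0$ for some $\xi$. Otherwise, for $i\ne j$, we would have $\dot\alpha_{ij}\pi_jc_j+\dot\beta_{ji}\pi_ic_i=0$. Then $\dot\alpha,\dot\beta$ would be diagonal, hence zero, and $\dot D$ would vanish too.

It follows that $\ell_\xi>\ell$ for some $\xi$, and therefore $\ell_x>\ell$. Some element of $\mathcal K$ thus has $\dot\Delta_x\ne0$. For this element, $\omega^\top\dot\Delta_x\mu\ne0$ for almost every $(q,\mu)$. Since $\mu$ is a surjective linear function of the entries $p(y\mid u,w,x)$, this excludes only a null set of base points.

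Finally, for invertible $\alpha_1,\beta_1$ with unit column sums, $\Phi_{\bar A,\bar B}(\alpha_1\alpha,\beta_1\beta,D')$ equals $\Phi_{\bar A\alpha_1,\bar B\beta_1}(\alpha,\beta,D')$ followed by an invertible linear map. The derivative of $\Phi_{\bar A,\bar B}$ therefore has rank at most $\ell$ near $(I,I,D)$. By semicontinuity, its rank there is exactly $\ell$. The constant rank theorem shows that the level set through $(I,I,D)$ is locally a manifold with tangent space $\mathcal K$. Choose a curve in it with the tangent found above. ∎

### A.4 Proof of Thms. 5 and 6

It suffices to prove the lower bounds at almost every base point, since every ball around a base point contains a ball around such a point of the same type. We may therefore assume that there are $z\in\ker A_0$ and $z'\in\ker B_0$ with

$$\omega^\top z\ne0,\qquad \mu^\top z'\ne0.$$

Below, $\mu$ denotes its value at the base point, and constants may depend on the base point and the ball.

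**A model with given strengths.** Since $k_E\ge k$, the space $\mathbf 1^\perp\subset\mathbb R^{k_E}$ contains a subspace of dimension $k-r_E$ that meets the column space of $A_0$ only in zero. Let $A_1$ map $\ker A_0$ isomorphically onto it and vanish on $(\ker A_0)^\perp$. If $N$ is the orthogonal projection onto $\ker A_0$, then

$$A_0+sA_1=(A_0+A_1)(I-N+sN),$$

and $A_0+A_1$ has rank $k$. After multiplying $A_1$ by a constant, we thus have $\sigma_k(A_0+sA_1)\ge2s$ for small $s$.

Construct $B_1$ in the same way. Let $\theta_{s,t}$ be the base point with $A=A_0+sA_1$ and $B=B_0+tB_1$ in place of $A_0,B_0$. Its outcome vector is $\mu_{s,t}=\mu+O(t)$. Fix an outcome $y^\circ\ne y$.

**Lemma 13.** *Let $\tau\mapsto(\alpha,\beta,D')$ be a smooth curve through $(I,I,D)$ in the affine space of §A.3, with $\sum_\xi\mathbf 1^\top\Delta_\xi\mathbf 1=0$. For small $s,t,\tau>0$, there is $\theta'\in\mathcal N(s,t)$ with the same target law as $\theta_{s,t}$ such that, for all $\xi$ and $\tilde y$,*

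$$P'(E,W,\xi,\tilde y)-P(E,W,\xi,\tilde y)=\mathbf 1\{\tilde y=y^\circ\}\,A\Delta_\xi B^\top, \tag{10}$$

$$\psi'-\psi=-\tau\,\omega^\top\dot\Delta_x\mu+O(\tau^2+\tau t). \tag{11}$$

*Proof.* Let $T_{\xi,\tilde y}$ be the $k\times k_W$ table $p(u,w,\xi,\tilde y)$ under $\theta_{s,t}$, and set

$$S_{\xi,\tilde y}=T_{\xi,\tilde y}+\mathbf 1\{\tilde y=y^\circ\}\,\Delta_\xi B^\top.$$

Then $\sum_{\tilde y}S_{\xi,\tilde y}=(D_\xi+\Delta_\xi)B^\top$. Define $\theta'$ by the joint law $D'$ of $(U,X)$ and by

$$A'=A\alpha,\qquad B'=B\beta,\qquad q'=\beta^{-1}q,\qquad T'_{\xi,\tilde y}=\alpha^{-1}S_{\xi,\tilde y}.$$

The assumptions on the curve give the required normalisations. Moreover, $\sum_{\tilde y}T'_{\xi,\tilde y}=D'_\xi B'^\top$, so $T'$ defines an outcome mechanism compatible with the other components.

All entries move by $O(\tau)$. For small $\tau$, they therefore stay positive, and $\sigma_k(\alpha),\sigma_k(\beta)\ge1/2$. Thus $\theta'\in\mathcal N(s,t)$.

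We have $B'q'=Bq$ and $A'T'_{\xi,\tilde y}=AS_{\xi,\tilde y}$, which proves the claims about the observed laws. Since $D'_x\mu'=T'_{x,y}\mathbf 1=\alpha^{-1}D_x\mu_{s,t}$,

$$\psi'=q^\top(D_x+\Delta_x)^{-1}D_x\,\mu_{s,t}. \tag{12}$$

Expanding the inverse gives (11). ∎

**Two-point bound.** Suppose that two models agree on the law of one sample. Suppose that their laws for the other sample, of size $n$, differ by $O(\lambda\tau)$ per observation, and that their effects differ by at least a constant times $\tau$.

All cell probabilities are bounded below, so the KL divergence between the data distributions is $O(n\lambda^2\tau^2)$. Take $\tau$ to be a small multiple of $\min\{1,1/(\lambda\sqrt n)\}$. The total variation distance is then at most $1/2$. By Le Cam's two-point inequality, every estimator has risk at least a quarter of the difference in effects under one of the models. This gives a lower bound of order

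$$\min\{1,\ 1/(\lambda\sqrt n)\}. \tag{13}$$

**The additive lower bound.** We apply (13) three times, leaving unspecified components fixed.

- In Lemma 13, take $\alpha=I+\tau z\mathbf 1^\top$. Then $\Delta_\xi=\tau z\mathbf 1^\top D_\xi$, so the source law moves by $O(s\tau)$, and $\omega^\top\dot\Delta_x\mu=(\omega^\top z)\,p(x,y)\ne0$.
- In Lemma 13, take $\beta=I+\tau z'\mathbf 1^\top$. Then $\Delta_\xi=\tau D_\xi\mathbf 1z'^\top$, so the source law moves by $O(t\tau)$, and $\omega^\top\dot\Delta_x\mu=\mu^\top z'\ne0$.
- In $\theta_{s,t}$, replace $q$ by $q+\tau z'$. The target law moves by $O(t\tau)$, and the effect moves by $\tau(\mu^\top z'+O(t))$.

Together, these give $\mathcal R\gtrsim R_{\rm add}$.

*Proof of Thm. 5.* Suppose first that $\mathcal K\ne\{0\}$ everywhere. Along the curve of Lemma 12,

$$A\Delta_\xi B^\top=st\,A_1\Delta_\xi B_1^\top=O(st\tau).$$

Lemma 13 and (13), together with the target-sample bound above, give $\mathcal R\gtrsim R_{\rm mult}$. Thm. 1 gives the matching upper bound. Its proof also applies to maximum likelihood over $\mathcal N$, since it uses only $\Lambda(\widehat\theta)\le\Lambda(\theta)$.

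Otherwise, $\mathcal K=\{0\}$ almost everywhere. At such points, part 3 of Lemma 11 and the derivation of (8) show that maximum likelihood over $\mathcal N$ has risk $O(R_{\rm add})$. This matches the additive lower bound.

By Lemma 11, the first case occurs for type $(1,1)$ and for $m<m_-$. For all other types, Lemmas 10 and 11 show that the second case occurs for $m\ge m_+$. In particular, $m_-\le m_+$.

The second fraction defining $m_-$ exceeds two, so $m_-\ge3$. Since $r,\bar r\ge1$, we have $m_+\le k$. We also claim that

$$m_-\bar r>k-1.$$

If $r_E\ne r_W$, this follows from $\bar r\ge r$ and $m_-r\ge k$. If $r_E=r_W$, the denominator of the second fraction equals $2k\bar r-r^2<2k\bar r$, which again proves the claim.

Hence $m_+\le m_-+1$. At most one value of $m$ lies between the two ranges, and it belongs to one of the two cases. This establishes the threshold $m^*$. Finally, every $m>m_-$ satisfies the conditions of part 2 of Prop. 2. For these values, Thm. 1 shows that the unrestricted estimator attains the additive rate. ∎

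*Proof of Thm. 6.* For part 1, merge all treatment levels other than $x$, and put $D_\circ=\sum_{\xi\ne x}D_\xi$. The merged model has two treatment levels, so $\mathcal K\neq\{0\}$ by Lemma 11. Merging is a surjective linear map on $D$. At almost every original base point, Lemma 12 therefore provides a curve $(\alpha,\beta,D'_x,D'_\circ)$ for the merged model.

Lift this curve by setting $D'_\xi=D'_\circ D_\circ^{-1}D_\xi$ for $\xi\ne x$. Then $\sum_{\xi\ne x}\Delta_\xi=\Delta_\circ$. By (10), the law of $(E,W,\mathbf 1\{X=x\},Y)$ moves by $O(st\tau)$. By (11), the effect moves by order $\tau$. Applying (13) and the target-sample bound proves part 1.

For part 2, choose $x^\circ\ne x$. Put $\Delta_x=\tau zz'^\top$, $\Delta_{x^\circ}=-\Delta_x$, and $\Delta_\xi=0$ otherwise. Starting from $\theta_{s,t}$, keep $q$ and define

$$P'(E,U,\xi)=A(D_\xi+\Delta_\xi),\qquad \big(p'(w,\tilde y\mid u,\xi)\big)_{u,w}=(D_\xi+\Delta_\xi)^{-1}S_{\xi,\tilde y},$$

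with $S$ as in Lemma 13. For small $\tau$, all entries are positive.

Summing the first expression over $\xi$ shows that $P(E,U)$ is unchanged. Summing the second over $\tilde y$ gives $B^\top$, so the proxy mechanism is unchanged. The outcome mechanism moves by $O(\tau)$, and $p'(\xi\mid u,e)-p(\xi\mid u)=O(s\tau)$. The rank condition holds because each $D_\xi+\Delta_\xi$ is invertible. For small $\tau$, this model thus belongs to the enlarged class.

It satisfies (10) and (12), with $A\Delta_\xi B^\top=O(st\tau)$ and $\omega^\top\dot\Delta_x\mu=(\omega^\top z)(\mu^\top z')\ne0$. Applying (13) and the target-sample bound completes the proof. ∎
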